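# Caution versus Probing: Sharp Thresholds for Parameter Convergence in Discrete-Time Data-Driven Model Reference Adaptive Control with White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a data-driven model reference adaptive control (MRAC) law that never stops learning from its own noisy closed loop. We consider discrete-time input-state systems with solvable matching equations, an unknown input matrix of full column rank, and bounded i.i.d. zero-mean noise with positive definite covariance. The discrete-time form of a recent law of Wang, Baldi and van Waarde is shown to be a cautious controller whose caution grows like $t$. We embed it in a family with caution $t^\alpha$ and add a probing rule of energy $O(t^\beta\log^4t)$, where $0\le\alpha\le1$ and $0\le\beta<1$. For references with power in every direction, the gains converge almost surely to the exact solution of the matching equations, for all positive definite initial data, if and only if $2\alpha\le1+\beta$. This holds at every noise level and needs no initial stabilizing gain. For the original law without probing, driven by a white reference and started from suitable accurate data, we find a transition at signal-to-noise ratio four. Below it the feedforward gain tends to zero. Above it, with as many references as inputs, the feedback gain becomes exact and the feedforward gain has an explicit bias. Finally, for a controllable reference model that uses all input directions, the original law needs persistent excitation for its matching error to vanish with the noise.

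## 1 Introduction

An adaptive controller learns from data that it generates itself, so its gains need not approach their ideal values. In MRAC, the classical remedy is persistent excitation [3]. Concurrent learning [4] and data informativity [2] replace it with conditions on a finite set of recorded data. For noise-free discrete-time systems, [2] gives a necessary and sufficient condition for convergence to a solution of the matching equations.

This study starts from the work of Wang, Baldi and van Waarde [1], who treat process noise in continuous time. Their law regresses the input on the filtered state and its derivative, and evaluates the regression at the reference model. Data collection stops after finitely many samples. The gains then converge with a noise-dependent matching error, and the limit is certified to be stabilizing when the signal-to-noise ratio is large enough.

A first question is what such a law does when data collection continues. One might expect the noise to average out, but the simulations in [1] show that online data need not reduce the error. We show that in discrete time it does not average out, and that additional data can switch off the feedforward action entirely.

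A second question is how much must be changed to obtain exact convergence at every noise level. Regressing the input on its effect amounts to least-squares control with a penalty on poorly explored inputs. This connection is known in statistical calibration [7]. Related penalties appear in cautious control, whose tendency to turn off and its treatment by probing are classical [5,6], and in regularized data-driven control [8,9]. Iterated inverse regression without noise is studied in [15]. To our knowledge, these works do not determine how much probing compensates for a growing penalty.

Much more is known about certainty-equivalence control, which has no penalty. Convergence and regret bounds are available with sparse or diminishing probing [10,11], and for single-input systems without probing [12,13]. Polylogarithmic regret for underactuated minimum variance control is proved in [14], given a stabilizing gain and the range of the input matrix. Treating a penalty of weight $t^\alpha$ as a small perturbation of certainty equivalence calls for probing energy larger than $t^\alpha$. We show that the relevant scale is $t^{2\alpha-1}$.

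Our contributions, all in discrete time and under Assumption 1 below, are the following.

- For an explicit family of laws with caution exponent $\alpha$ and probing exponent $\beta$, exact parameter convergence in the sense of Problem 1 holds if and only if $2\alpha\le1+\beta$ (see Theorems 1 and 2). The positive result is global. For $\alpha\le1/2$, polylogarithmic probing energy suffices.
- For the original law with a white reference, the rank of the feedforward gain in any stabilizing limit is at most the number of channels with signal-to-noise ratio at least four. For suitable accurate offline data, we compute the limiting feedforward gain when all channels are below four, and when all are above four and there are as many references as inputs (see Theorem 3).
- Suppose the reference model is controllable and uses all input directions. If it is not persistently excited, the original law has a matching error that is bounded below independently of the noise level (see Theorem 4).

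Section 2 states the problem, Section 3 proves the results, Section 4 gives an example, and Section 5 concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{cond}$ for the condition number. Stacked column vectors are written $(x,u)$. A matrix is *Schur* if its spectral radius is less than one. The argument $t$ is often omitted, and a superscript $+$ denotes the value at $t+1$.

## 2 Problem Formulation

Consider the system and the reference model

$$
x(t+1)=A_sx(t)+B_su(t)+w(t),\qquad x_m(t+1)=A_mx_m(t)+B_mr(t),\tag{1}
$$

with $x,x_m\in\mathbb R^n$, $u\in\mathbb R^m$ and $r\in\mathbb R^p$. The matrix $A_m$ is Schur and $B_m\ne0$. The reference is bounded, and it is deterministic except in Theorem 3. The following assumption is in force throughout.

**Assumption 1.** The matrix $B_s$ has full column rank, and the matching equations

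$$
A_s+B_sK=A_m,\qquad B_sL=B_m\tag{2}
$$

have a solution $(K,L)$. The noise is i.i.d. with zero mean, covariance $\Sigma>0$ and $|w(t)|\le\bar w$.

The controller knows none of $A_s,B_s,\Sigma,\bar w$. Operation starts at a time $N\ge3$, and sums over time start at $N$. With $\zeta=(x,u,x^+)$, the data are stored in

$$
\Phi(t)=\Phi(N)+\sum_{s<t}\zeta(s)\zeta(s)^\top .
$$

Here $\Phi(N)$ is any positive definite matrix, such as the Gram matrix of offline data or the identity. Its block factorization is

$$
\Phi=\begin{bmatrix}I&0&0\\ \bar K&I&0\\ \bar A&\hat B&I\end{bmatrix}
\begin{bmatrix}X&0&0\\0&C&0\\0&0&S\end{bmatrix}
\begin{bmatrix}I&0&0\\ \bar K&I&0\\ \bar A&\hat B&I\end{bmatrix}^{\top}.\tag{3}
$$

Thus $\hat\theta=[\bar A-\hat B\bar K\;\;\hat B]$ is the least-squares estimate of $\theta=[A_s\;\;B_s]$, and $S$ is the residual sum of squares. The matrix $C$ measures the input energy that no fixed state feedback explains. Let $V$ be the block of $\Phi$ belonging to $\phi=(x,u)$.

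Let $\mathcal D$ be the block of $\Phi$ belonging to $(x,x^+)$, and let $\mathcal U$ be the block that correlates $u$ with $(x,x^+)$. For $\alpha\in[0,1]$, we study the adaptive law

$$
[\hat K\;\;\hat L]=\mathcal U\left(\mathcal D-\begin{bmatrix}0&0\\0&S-\Lambda\end{bmatrix}\right)^{-1}\begin{bmatrix}I&0\\A_m&B_m\end{bmatrix},\qquad \Lambda=t^{\alpha-1}S .\tag{4}
$$

For $\alpha=1$ the correction vanishes. We then obtain the formula for the limit gains in [1], with the next state in place of the filtered derivative and with all samples retained. We call this case, used without probing, the *original law*. Since $S$ will grow like $t\Sigma$, the weight $\Lambda$ will grow like $t^\alpha\Sigma$.

The input is

$$
u=u^0+\eta,\qquad u^0=\hat Kx+\hat Lr,\tag{5}
$$

where $\eta$ is a probing signal. Put $v=u-\bar Kx$ and

$$
\nu=\phi^\top V^{-1}\phi=x^\top X^{-1}x+v^\top C^{-1}v .
$$

Define $\phi^0,v^0,\nu^0$ in the same way from $u^0$. Let $\mu$ be the smallest eigenvalue of $C$, and let $q$ be a measurably chosen unit eigenvector for $\mu$ with $q^\top v^0\ge0$. For $\beta\in[0,1)$, set

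$$
\delta(t)=t^\beta\log^4t,\qquad \ell(t)=\log\Big(t+\sum_{s\le t}|x(s)|^2\Big),
$$

$$
\eta=\epsilon\sqrt{1+\nu^0}\,q,\qquad
\epsilon^2=\begin{cases}\mu&\text{if }\mu<\ell^3,\\ \delta(t)/t&\text{if }\ell^3\le\mu<\delta(t),\\0&\text{otherwise.}\end{cases}\tag{6}
$$

Probing only when information is lacking follows [10], and probing in the least explored direction is in the spirit of [2,16]. The first case of (6) protects against an unstable transient.

We say that $r$ has *power in every direction* if

$$
\liminf_{t\to\infty}\lambda_{\min}\Big(\frac1t\sum_{s<t}r(s)r(s)^\top\Big)>0.\tag{7}
$$

This is weaker than persistent excitation of $(x_m,r)$. For $p=1$, every nonzero constant satisfies it.

**Problem 1.** Find all $(\alpha,\beta)\in[0,1]\times[0,1)$ for which (4)–(6) has the following property. For every system satisfying Assumption 1, all $N\ge3$, $\Phi(N)>0$ and $x(N)$, and every bounded reference satisfying (7), almost surely $x$ and $u$ are bounded and

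$$
\Delta(t):=[A_s+B_s\hat K(t)-A_m\;\;\;B_s\hat L(t)-B_m]\to0 .
$$

## 3 Main Results

We first derive the basic properties of the law (Section 3.1). We then solve Problem 1 by proving sufficiency (Section 3.2) and necessity (Section 3.3). Finally, we analyze the original law (Section 3.4).

The letters $c,k$ denote positive constants that may change from line to line and do not depend on $t$. In almost sure statements they may depend on the sample path. Write $\tilde\theta=\hat\theta-\theta$, $\tilde B=\hat B-B_s$, $\xi=(x,r)$ and $e=\Delta\xi$. Then $e=B_s(u^0-Kx-Lr)$ and

$$
x^+=A_mx+B_mr+w+e+B_s\eta .\tag{8}
$$

Fix a norm $|\cdot|_\diamond$ in which $A_m$ is a strict contraction.

### 3.1 Caution and information

**Lemma 1.** The law (4) is well defined, and

$$
\hat K=\bar K+G(A_m-\bar A),\qquad \hat L=GB_m,\tag{9}
$$

where

$$
G=C\hat B^\top(\hat BC\hat B^\top+\Lambda)^{-1}=(\hat B^\top\Lambda^{-1}\hat B+C^{-1})^{-1}\hat B^\top\Lambda^{-1}.\tag{10}
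$$

For every $\xi\in\mathbb R^{n+p}$, the input $u^0$ minimizes

$$
\hat J(u)=|\Lambda^{-1/2}(\hat\theta\phi-A_mx-B_mr)|^2+\phi^\top V^{-1}\phi .\tag{11}
$$

Along every trajectory,

$$
\bar K^+=\bar K+vx^\top(X^+)^{-1},\qquad C^+=C+\frac{vv^\top}{1+x^\top X^{-1}x},\tag{12}
$$

$$
\det V^+=(1+\nu)\det V,\qquad \operatorname{tr}C^{-1}-\operatorname{tr}(C^+)^{-1}=\frac{|C^{-1}v|^2}{1+\nu}.\tag{13}
$$

*Proof.* Let $E=\begin{bmatrix}I&0\\ \bar A&I\end{bmatrix}$. By (3), the matrix inverted in (4) equals $E\operatorname{diag}(X,\hat BC\hat B^\top+\Lambda)E^\top>0$, and $\mathcal U=[\bar KX\;\;C\hat B^\top]E^\top$. This gives (9). The two expressions in (10) agree by the matrix inversion lemma.

With $d=(A_m-\bar A)x+B_mr$, we have

$$
\hat J=|\Lambda^{-1/2}(\hat Bv-d)|^2+v^\top C^{-1}v+x^\top X^{-1}x,
$$

which is minimal at $v=Gd=v^0$.

In the coordinates $(x,u-\bar Kx)$, the matrix $V^+$ becomes $\operatorname{diag}(X,C)+(x,v)(x,v)^\top$. Factorizing it gives (12). The determinant and inverse formulas for rank-one updates give (13). ∎

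The second term of (11) is the caution of the law: it discourages inputs that have not been tried. The next result, combined with (13), shows that the matching error caused by caution itself produces information.

**Lemma 2.** Let $\sigma_B$ be the smallest singular value of $B_s$. If $\|\tilde B\|^2\operatorname{cond}S\le\sigma_B^2/4$, then, for every $\xi\in\mathbb R^{n+p}$,

$$
|\Delta\xi|\le3\sqrt{\operatorname{cond}S}\,|\tilde\theta\phi^0|+2\sigma_B^{-1}\|\Lambda\|\,|C^{-1}v^0|.\tag{14}
$$

*Proof.* Write $e=B_s\omega$ and $|y|_*=|\Lambda^{-1/2}y|$. The optimality condition for (11), multiplied by $\omega^\top$, is

$$
(e+\tilde B\omega)^\top\Lambda^{-1}(e+\tilde\theta\phi^0)=-\omega^\top C^{-1}v^0 .
$$

We have $|\omega|\le\sigma_B^{-1}\|\Lambda\|^{1/2}|e|_*$, so the hypothesis gives $|\tilde B\omega|_*\le|e|_*/2$. Hence

$$
\tfrac12|e|_*^2\le\tfrac32|e|_*|\tilde\theta\phi^0|_*+\sigma_B^{-1}\|\Lambda\|^{1/2}|e|_*|C^{-1}v^0|.
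$$

Now use $|e|\le\|\Lambda\|^{1/2}|e|_*$ and $\operatorname{cond}\Lambda=\operatorname{cond}S$. ∎

To describe the effect of probing, let $b=1/\operatorname{tr}C^{-1}$. This quantity is nondecreasing and satisfies $\mu/m\le b\le\mu$.

**Lemma 3.** Under (6), we have $\nu\ge\nu^0$ and

$$
b^+-b\ge\min\{\mu,\epsilon^2\}/(4m^2).\tag{15}
$$

Moreover, for $t\ge t_0\ge\max\{N,40m^2\}$,

$$
b(t)\ge c_1\delta(t),\qquad c_1=\min\{1/(40m^2),\ b(t_0)/\delta(t_0)\}.\tag{16}
$$

*Proof.* Since $C^{-1}q=q/\mu$ and $q^\top v^0\ge0$, we have $\nu\ge\nu^0$ and $|C^{-1}v|^2\ge\epsilon^2(1+\nu^0)/\mu^2$. Also, $1+\nu\le2(1+\nu^0)(1+\epsilon^2/\mu)$. By (13),

$$
b^+-b\ge b^2\Big(\frac1b-\frac1{b^+}\Big)\ge\frac{\mu\epsilon^2}{2m^2(\mu+\epsilon^2)},
$$

which implies (15).

We prove (16) by induction, using $\delta(t+1)\le(1+10/t)\delta(t)$. If $\epsilon=0$, then $b^+\ge\delta(t)/m\ge c_1\delta(t+1)$. Otherwise, (15) gives

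$$
b^+-b\ge\frac{\min\{c_1,1/t\}\,\delta(t)}{4m^2}\ge\frac{10c_1\delta(t)}t ,
$$

which completes the induction. ∎

Some of our results start from offline data that contain no estimation error.

**Definition 1.** Fix $c_0>0$. The offline data are *exact* if $x(N)=0$ and, at time $N$,

$$
\hat\theta=\theta,\quad S=N\Sigma,\quad X=NI,\quad \|\bar K-K\|\le1,\quad I\le C\le c_0NI .
$$

By (3), exact data are specified by $\bar K(N)$ and $C(N)$.

**Lemma 4.** For any nonanticipating input, almost surely, for all $t\ge N$,

$$
\|\tilde\theta V^{1/2}\|^2+\log\frac{\det V(t)}{\det V(N)}\le c\ell(t),\qquad \|S-t\Sigma\|\le c\,(t^{2/3}+\ell(t)).\tag{17}
$$

Consequently,

$$
\|\tilde BC^{1/2}\|^2+\|(\bar A-A_s-B_s\bar K)X^{1/2}\|^2\le c\ell(t).\tag{18}
$$

Also $S(N)\le S(t)\le ctI$. If $x$ stays in a fixed bounded set on $[N,t]$, then $X(t)\ge tI/c$.

For exact data, these bounds hold with deterministic constants independent of $N$, on an event $\Omega_N$ whose probability tends to one as $N\to\infty$.

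*Proof.* Since $B_s$ has full column rank, $|u|\le c(1+|x|+|x^+|)$. Thus $\sum_{s<t}|\phi(s)|^2\le c\exp\ell(t)$. This bounds the determinant ratio, uniformly in $N$ for exact data because $\|V(N)^{-1}\|$ is then bounded.

The normal equations give

$$
\tilde\theta(t)V(t)=\tilde\theta(N)V(N)+\sum_{s<t}w(s)\phi(s)^\top .
$$

We use the self-normalized bound [17, Theorem 1]. For each component $w_i$ and each $\varsigma\in(0,1)$, it states that, with probability at least $1-\varsigma$, for all $t$,

$$
\Big|V(t)^{-1/2}\sum_{s<t}\phi(s)w_i(s)\Big|^2\le\bar w^2\log\frac{\det V(t)}{\varsigma^2\det V(N)} .
$$

Letting $\varsigma\downarrow0$ proves the first bound in (17) almost surely. For exact data, take $\varsigma=1/N$.

Next, $S+\tilde\theta V\tilde\theta^\top=[-\theta\;\;I]\Phi[-\theta\;\;I]^\top$ increases by $ww^\top$ at each step. By Hoeffding's inequality, the probability that $\|\sum_{s<t}(ww^\top-\Sigma)\|>t^{2/3}$ is at most $c\exp(-t^{1/3}/c)$, which is summable. This proves the second bound in (17) in both senses. The same identity gives $S\le ctI$, and $S$ is nondecreasing because it is a Schur complement of $\Phi$. Inequality (18) follows from (3) and (17).

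Finally, let $x$ be bounded. The last diagonal block of $\Phi(t)$ exceeds its initial value by $\sum_{N<s\le t}x(s)x(s)^\top$, so it is at most $cX(t)$. It is also at least $S(t)$, and $S(t)\ge t\Sigma/2$ for large $t$ by (17). ∎

### 3.2 Exact parameter convergence

Let $x^\star$ be the response of the ideal closed loop to the same noise, that is, $x^\star(t+1)=A_mx^\star(t)+B_mr(t)+w(t)$.

**Theorem 1.** Let Assumption 1 hold and let $2\alpha\le1+\beta$. Consider (4)–(6) with any $\Phi(N)>0$, any $x(N)$ and any bounded reference. Then the following statements hold almost surely.

a) The signals $x,u,\hat K,\hat L$ are bounded, $\eta(t)\to0$, and $\sum_{s<t}|\eta(s)|^2=O(\delta(t))$.

b) We have $\hat K(t)\to K$, with

$$
\|\hat K(t)-K\|^2=O\big(t^{\alpha-1}\log^4t+t^{2\alpha-\beta-1}\log^{-3}t\big),\tag{19}
$$

$$
\sum_{s<t}|x(s)-x^\star(s)|^2=O\big(t^\beta\log^4t+t^{2\alpha-\beta}\log^{-3}t\big)=o(t).\tag{20}
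$$

c) If (7) holds or $\alpha\le\beta$, then $\hat L(t)\to L$.

d) If (7) holds and $\operatorname{rank}B_m=m$, then $\eta$ has finite support.

*Proof.* Note that $\alpha<1$. We first exclude fast growth of the state, then prove convergence of $\hat K$, and only then deduce boundedness.

*Step 1: Lemma 2 eventually applies.* Compare $u^0$ with $Kx+Lr$ in (11). Since $\|\Lambda^{-1}\|\le ct$, Lemma 4 gives

$$
\nu^0\le\hat J(u^0)\le ct\ell\,(1+|x|^2).
$$

Furthermore, $|e|^2\le c(t+\ell)\hat J(u^0)$ and $|\eta|^2\le c\ell^3(1+\nu^0)$. By (8),

$$
1+|x^+|^2\le c(t+\ell)^5(1+|x|^2).
$$

Therefore $\ell^+\le\ell+c\log(t+\ell)$. The increments of $\sqrt{t+\ell}$ are thus bounded, and $\ell\le ct^2$. Substituting this bound gives

$$
1+|x^+|_\diamond\le t^k(1+|x|_\diamond),\qquad \ell^+\le\ell+k\log t .\tag{21}
$$

Given $t$, let $t'\le t$ be the last time at which $\mu\ge\ell^3$, with $t'=N$ if there is none. Put $j=t-t'$. The first case of (6) applies after $t'$, so (15) and (21) yield

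$$
b(t)\ge c^{-1}\ell(t')^3\Big(1+\frac1{4m^2}\Big)^{j-1},\qquad \ell(t)\le c(1+j)^2\ell(t').
$$

The exponential dominates $(1+j)^6$. Hence $\mu\ge\ell^3/c$ at all times, and (18) gives $\|\tilde B\|^2\le c/\ell^2$.

We also have $\operatorname{cond}S\le c\ell$. Indeed, by (17), either $S\ge t\Sigma/2$ or $t\le c\ell$, and in the latter case $S(N)\le S\le ctI$ suffices. Since $\ell\to\infty$, Lemma 2 applies for all large $t$. Using $|\tilde\theta\phi^0|^2\le c\ell\nu^0$, $|C^{-1}v^0|^2\le\nu^0/\mu$ and (16), we obtain

$$
|\Delta\xi|^2\le c\Big(\ell\operatorname{cond}S+\frac{t^{2\alpha}}{\delta(t)}\Big)\nu^0\qquad\text{for all }\xi .\tag{22}
$$

*Step 2: the state grows at most polynomially.* By (22), $\ell\le ct^2$ and $\nu^0\le\nu$, we have $|e+B_s\eta|^2\le t^k(1+\nu)$. Enlarging $k$ covers the finitely many initial times. Put $Y=1+|x|_\diamond$. Since $A_m$ is a strict contraction, (8) shows that

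$$
Y(s+1)\ge Y(s)\quad\Longrightarrow\quad Y(s+1)^2\le s^k(1+\nu(s)).\tag{23}
$$

Fix $k\ge1$ for which (21) and (23) hold. Let $\bar Y=\max_{s\le t}Y(s)$, and suppose that $\bar Y\ge\max\{t^k,Y(N)^2\}$. By (21), the running maximum of $Y$ needs at least $\log\bar Y/(2k\log t)$ increases to pass from $\sqrt{\bar Y}$ to $\bar Y$. At each of them, (23) gives $1+\nu(s)\ge\bar Y/t^k$. By (13) and (17),

$$
\frac{\log\bar Y}{2k\log t}\,(\log\bar Y-k\log t)\le\sum_{s<t}\log(1+\nu(s))\le c\ell(t)\le c\log\bar Y .
$$

Thus $\log\bar Y\le c\log t$, and in all cases $\ell(t)=O(\log t)$.

It follows that $S/t\to\Sigma$. By (16), the first case of (6) occurs only finitely often. Inequality (22) becomes

$$
|\Delta\xi|^2\le c\rho(t)\nu^0,\qquad \rho(t)=\log t+t^{2\alpha}/\delta(t).\tag{24}
$$

*Step 3: a monotone bound on the matching error.* Define $P(t)\ge0$ by

$$
\xi^\top P(t)\xi=\min_u\Big\{t^{-\alpha}|B_s(u-Kx-Lr)|^2+\phi^\top V(t)^{-1}\phi\Big\}.\tag{25}
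$$

Both terms are nonincreasing in $t$, so $P(t)$ is nonincreasing. By (17), the objectives in (11) and (25) differ by a factor of at most $c\chi$, where $\chi=1+t^{-\alpha}\log t$. Since $u^0$ minimizes (11),

$$
|\Delta(t)\xi|^2\le c\chi^2t^\alpha\,\xi^\top P(t)\xi\qquad\text{for all }\xi .\tag{26}
$$

Fix $\vartheta\in(0,1/2]$. If (7) holds, take $\vartheta$ so small that $\sum_{\vartheta t\le s<t}r(s)r(s)^\top\ge tI/c$ for large $t$. Define

$$
\mathcal G_t=\{s\in[\vartheta t,t):\nu(s)\le1\},\qquad \Xi(t)=I+\sum_{s\in\mathcal G_t}\xi(s)\xi(s)^\top .
$$

Since $\sum_{s<t}\log(1+\nu(s))=O(\log t)$, the set $\mathcal G_t$ omits $O(\log t)$ indices of the window, and $\sum_{s\in\mathcal G_t}\nu(s)=O(\log t)$. For $s\in\mathcal G_t$, monotonicity and (24) give

$$
\xi(s)^\top P(t)\xi(s)\le s^{-\alpha}|e(s)|^2+\nu^0(s)\le c\,(1+t^{-\alpha}\rho(t))\,\nu(s).
$$

Summing, and using that $P$ is bounded, we obtain

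$$
t^\alpha\operatorname{tr}\big(P(t)\Xi(t)\big)\le c\,(t^\alpha+\rho(t))\log t .\tag{27}
$$

*Step 4: convergence of $\hat K$.* We claim that, for large $t$,

$$
\Xi(t)\ge\frac tc\operatorname{diag}(I_n,0).\tag{28}
$$

It suffices to test vectors $a=(a_1,a_2)$ with $|a_1|=1$. If $|a_2|>t$, the identity term in $\Xi$ gives the bound, so let $|a_2|\le t$.

The positive and negative parts of $a_1^\top w$ both have mean at least $2c_2:=\lambda_{\min}(\Sigma)/(2\bar w)$. Each of the events $\pm a_1^\top w\ge c_2$ therefore has probability at least $c_2/\bar w$. Now $a^\top\xi(s)$ is the sum of $a_1^\top w(s-1)$ and a term determined by earlier noise. Hence $|a^\top\xi(s)|\ge c_2$ has conditional probability at least $c_2/\bar w$. By Azuma's inequality, it holds for at least $c_2t/(8\bar w)$ indices of the window, except with probability exponentially small in $t$, uniformly in $a$.

Take a net of mesh $t^{-\log t}$ in the set of test vectors. It has $\exp(O(\log^2t))$ points, so by the Borel–Cantelli lemma the count eventually holds on the whole net. By Step 2, it extends to every test vector with $c_2/2$ as the threshold. Removing $O(\log t)$ indices proves (28).

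Combining (26)–(28) gives

$$
\|B_s(\hat K-K)\|^2\le c\chi^2(t^\alpha+\rho(t))\frac{\log t}{t}.
$$

This implies (19), whose right-hand side tends to zero because $\alpha<1$ and $2\alpha\le1+\beta$.

*Step 5: the remaining statements.* Since $\hat B\to B_s$ and $\operatorname{cond}\Lambda$ is bounded, the second expression in (10) shows that $G$, and hence $\hat L$, is bounded. Therefore $|\eta|\le c\epsilon(1+|x|)$, with $\epsilon\to0$. As $\hat K\to K$, equation (8) shows that $x$ is bounded. So are $u$ and $\nu$, and $\eta\to0$.

At all late probing times, $\epsilon^2\le\mu$ and $b<\delta$. Summing (15) up to the last probing time before $t$ gives $\sum_{s<t}\epsilon(s)^2=O(\delta(t))$. This proves a).

Boundedness of $\nu$ gives $\sum_{s<t}\nu(s)=O(\log t)$. By (24), $\sum_{s<t}|e(s)|^2\le c\log t\cdot\max_{s\le t}\rho(s)$. Since $x-x^\star$ is the state of a stable system driven by $e+B_s\eta$, (20) follows.

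If $\alpha\le\beta$, apply (24) with $x=0$. It gives $\|B_s\hat L-B_m\|^2\le c\rho(t)/\delta(t)\to0$. If (7) holds, boundedness of $x$ and (28) give, for every $a=(a_1,a_2)$,

$$
t|a_2|^2\le c\sum_{s\in\mathcal G_t}|a_2^\top r(s)|^2\le c\,a^\top\Xi a+ct|a_1|^2\le c\,a^\top\Xi a .
$$

Thus $\Xi\ge tI/c$, and (26), (27) yield $\Delta\to0$. This proves c).

Under the hypotheses of d), we have $\phi=\begin{bmatrix}I&0\\K&L\end{bmatrix}\xi+o(1)$, and this matrix has full row rank. Hence $V\ge tI/c$. Eventually $\mu\ge t/c>\delta(t)$, so probing stops. ∎

**Remark 1.** When $2\alpha-1\le\beta<\alpha$, the information guaranteed by probing is negligible compared with the caution weight. In this range, Lemma 2 and the monotonicity of (25) replace the usual comparison with certainty equivalence. When $\alpha\le\beta$, both gains converge exactly even for $r=0$, in which case $(x,u)$ is not persistently exciting.

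### 3.3 Necessity of the condition

Outside the range of Theorem 1, the law can turn off even when the offline data identify the system without error.

**Theorem 2.** Let Assumption 1 hold, let $2\alpha>1+\beta$, and let $r$ be any bounded reference. Start (4)–(6) from exact data with $\bar K(N)=K$ and $C(N)=\delta(N)I$. With probability tending to one as $N\to\infty$, the state is bounded and $\hat L(t)\to0$.

*Proof.* Choose $\gamma$ and $\gamma'$ with

$$
\beta<\gamma<2\alpha-1,\qquad \max\{\beta,\,1+2\gamma-2\alpha\}<\gamma'<\gamma .
$$

The closed loop can be written as $x^+=(A_m+B_s(\bar K-K))x+B_sv+w$. Choose $\varepsilon_0>0$ and a $|\cdot|_\diamond$-ball $\mathcal X$ about the origin that is invariant whenever $\|\bar K-K\|\le\varepsilon_0$ and $|v|\le1$. We show by induction that, on $\Omega_N$ and for large $N$,

$$
x(t)\in\mathcal X,\qquad \|\bar K(t)-K\|\le\varepsilon_0,\qquad \|C(t)\|\le t^\gamma .\tag{29}
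$$

This holds at time $N$. Suppose that it holds up to time $t$. Then $\ell\le c\log t$. By (16), $\mu\ge\delta(t)/(40m^2)>\ell^3$, which excludes the first case of (6). By Lemma 4, $\hat B$ and $\bar A$ are bounded, $X\ge tI/c$, and $\Lambda\ge t^\alpha\Sigma/2$. The first expression in (10) gives

$$
\|G\|\le ct^{\gamma-\alpha}.\tag{30}
$$

Hence $|v^0|\le ct^{\gamma-\alpha}$, $\nu^0\le1$ and $|\eta|^2\le2\delta(t)/t$. It follows that $|v|^2\le ct^{\gamma'-1}\le1$, so $x(t+1)\in\mathcal X$. The same bounds hold at earlier times, and (12) gives

$$
\|C(t+1)\|\le\delta(N)+ct^{\gamma'}\le t^\gamma,\qquad
\|\bar K(t+1)-K\|\le c\sum_{s\ge N}s^{(\gamma'-3)/2}\le\varepsilon_0 .
$$

This proves (29). Since $\gamma<\alpha$, (30) implies $\hat L=GB_m\to0$. ∎

Since $B_m\ne0$, Theorems 1 and 2 solve Problem 1.

**Corollary 1.** The law (4)–(6) has the property required in Problem 1 if and only if $2\alpha\le1+\beta$.

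**Remark 2.** The corollary concerns the probing rule (6). It does not exclude other rules, such as one that reacts to turn-off with a larger probing budget.

### 3.4 The original law

We now take $\alpha=1$ and $\eta=0$. Define the *signal-to-noise matrix* $\mathcal N=B_m^\top\Sigma^{-1}B_m$ and the normalized variables

$$
T=(B_s^\top\Sigma^{-1}B_s)^{1/2},\quad F=TL,\quad Z=\frac{TCT}t,\quad H=Z(I+Z)^{-1},\quad \Gamma=T(\bar K-K).
$$

Note that $F^\top F=\mathcal N$, $0\le H\le I$ and $H^2\le Z/4$.

**Lemma 5.** Let $\alpha=1$. Suppose that the bounds of Lemma 4 hold and that $x$ stays in a fixed bounded set on $[N,t]$. Then

$$
T(\hat K-\bar K)=-H\Gamma+O(t^{-1/3}),\qquad T\hat L=HF+O(t^{-1/3}).\tag{31}
$$

For exact data, the constants are independent of $N$.

*Proof.* The past inputs are bounded and $X\ge tI/c$, so $\bar K$ and $C_1:=C/t$ are bounded. By (10), (17) and (18),

$$
G=C_1B_s^\top(B_sC_1B_s^\top+\Sigma)^{-1}+O(t^{-1/3}),\qquad \bar A-A_m=B_s(\bar K-K)+O(t^{-1/3}).
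$$

Since $(B_sC_1B_s^\top+\Sigma)^{-1}B_s=\Sigma^{-1}B_s(I+C_1T^2)^{-1}$, we get $TGB_s=HT+O(t^{-1/3})$. Substitution in (9) gives (31). ∎

We first consider a white reference, which is as rich as a reference can be. For $z>4$, put

$$
h(z)=\tfrac12\Big(1+\sqrt{1-4/z}\Big),
$$

and apply $h$ to symmetric matrices through their eigenvalues.

**Theorem 3.** Let Assumption 1 hold and consider the original law. Let $r$ be bounded, i.i.d. and independent of $w$, with zero mean and covariance $I$.

a) For any $\Phi(N)>0$ and $x(N)$, the following holds almost surely. If $(\hat K,\hat L)\to(K_\infty,L_\infty)$ with $A_s+B_sK_\infty$ Schur, then $L_\infty\ne L$, and $\operatorname{rank}L_\infty$ is at most the number of eigenvalues of $\mathcal N$ in $[4,\infty)$.

Next, fix $C_0>T^{-2}$ and a gain $K_0$ sufficiently close to $K$. Start from exact data with $\bar K(N)=K_0$ and $C(N)=NC_0$. In each of the following cases, with probability tending to one as $N\to\infty$, the state is bounded and the stated limits hold.

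b) If $p=m$ and $\mathcal N>4I$, then $A_s+B_s\hat K(t)\to A_m$ and $B_s\hat L(t)\to B_mh(\mathcal N)$.

c) If $\mathcal N<4I$, then $\hat L(t)\to0$.

*Proof.* *Statement a).* On the event in question, $x$ is bounded and $u=K_\infty x+L_\infty r+o(1)$. The martingale strong law gives $t^{-1}\sum_{s<t}rx^\top\to0$ and $t^{-1}\sum_{s<t}rr^\top\to I$. Since $X\ge tI/c$, we obtain $\bar K\to K_\infty$ and $C/t\to L_\infty L_\infty^\top$. By (31), the limits satisfy

$$
TL_\infty=H_\infty F,\qquad Z_\infty=H_\infty FF^\top H_\infty .
$$

As $I-H_\infty$ is invertible and $F\ne0$, we have $L_\infty\ne L$. For $y=H_\infty y'$,

$$
|F^\top y|^2=y'^\top Z_\infty y'\ge4|H_\infty y'|^2=4|y|^2 .
$$

Thus $FF^\top\ge4I$ on a subspace of dimension $\operatorname{rank}H_\infty=\operatorname{rank}L_\infty$. The min–max principle proves a).

*Common setup for b) and c).* We argue by induction on $t$. The hypothesis consists of $x\in\mathcal X$, $\|\Gamma\|\le\varepsilon_0$, and a bound on $Z$ specified below. By (31),

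$$
T(\hat K-K)=(I-H)\Gamma+O(t^{-1/3}),\qquad \|T\hat L\|\le\|F\|+O(t^{-1/3}).
$$

We can therefore fix a $|\cdot|_\diamond$-ball $\mathcal X$ that is invariant for all small $\varepsilon_0$ and large $N$. We choose $\varepsilon_0$ first, then the neighborhood for $K_0$, and then $N$.

Under the hypothesis, $Tv=H(Fr-\Gamma x)+O(t^{-1/3})$. By (12),

$$
(t+1)Z^+-tZ=HFF^\top H+D_1+O\big(\|H\|^2\|\Gamma\|+t^{-1/3}\big),\tag{32}
$$

$$
\operatorname{tr}(\Gamma X\Gamma^\top)^+-\operatorname{tr}(\Gamma X\Gamma^\top)=x^\top\Gamma^\top(I-2H)\Gamma x+D_2+O(t^{-1/3}),\tag{33}
$$

$$
\Gamma^+-\Gamma=D_3+O\big(\|H\|\|\Gamma\|/t+t^{-4/3}\big),\tag{34}
$$

where

$$
D_1=HF(rr^\top-I)F^\top H,\qquad D_2=2x^\top\Gamma^\top HFr,\qquad D_3=HFrx^\top(X^+)^{-1}.
$$

These are martingale differences, since $H,\Gamma,x$ and $X^+$ are determined before $r(t)$ is drawn. Stop them when the induction hypothesis or the bounds of Lemma 4 first fail. They are then bounded by $c$, $c$ and $c/t$. By the inequalities of Azuma and Doob, with probability tending to one, for all $t\ge N$,

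$$
\Big\|\sum_{s<t}D_1\Big\|+\Big|\sum_{s<t}D_2\Big|\le t^{2/3},\qquad \Big\|\sum_{s<t}D_3\Big\|\le N^{-1/3}.
$$

We work on the intersection of this event with $\Omega_N$, and assume the hypothesis at all times before $t$.

*Statement b).* Here $FF^\top\ge s_-I$ with $s_->4$. Choose $z_1>1$ so close to one that

$$
z_2:=\min\Big\{\lambda_{\min}(TC_0T),\ \frac{s_-z_1^2}{(1+z_1)^2}\Big\}>z_1 .
$$

The hypothesis on $Z$ is $Z\ge z_1I$. Summing (32) gives

$$
Z(t)\ge(z_2-c\varepsilon_0-ct^{-1/3})I\ge z_1I .
$$

Since $H\ge I/2$, the first term on the right of (33) is nonpositive. Summing (33) and using $X\ge tI/c$ gives

$$
\|\Gamma(t)\|^2\le c\Big(\frac Nt\|\Gamma(N)\|_F^2+t^{-1/3}\Big)\le\varepsilon_0^2 .
$$

This closes the induction. It also shows that $\Gamma(t)=O(t^{-1/6})$ for fixed $N$, so $\hat K\to K$.

To find the limit of $Z$, consider

$$
f(Z)=\log\det Z+\operatorname{tr}\big(FF^\top(I+Z)^{-1}\big),\qquad \nabla f=Z^{-1}-(I+Z)^{-1}FF^\top(I+Z)^{-1}.
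$$

Equation (32) reads

$$
Z^+-Z=\frac{-Z(\nabla f)Z+D_1+O(t^{-1/6})}{t+1}.
$$

The sequence $Z(t)$ stays in a compact subset of $\{Z\ge z_1I\}$. Taylor's formula therefore gives

$$
f(Z^+)-f(Z)\le\frac{-\|\nabla f\|_F^2+\operatorname{tr}(D_1\nabla f)}{t+1}+ct^{-7/6}.
$$

The stopped martingale terms form an almost surely convergent series, and $f(Z(t))$ is bounded. Hence $\sum_t\|\nabla f(Z(t))\|_F^2/t<\infty$.

The increments of $\nabla f(Z(t))$ are $O(1/t)$. If its norm exceeded some $\varepsilon>0$ at arbitrarily large times $t$, it would exceed $\varepsilon/2$ on the intervals $[t,(1+\varepsilon/c)t]$, and the series would diverge. So $\nabla f(Z(t))\to0$.

Every accumulation point of $Z(t)$ thus satisfies $H(I-H)=(FF^\top)^{-1}$ and $H>I/2$, that is, $H=h(FF^\top)$. By (31), $T\hat L\to h(FF^\top)F=Fh(\mathcal N)$, which proves b).

*Statement c).* Choose $a\in(0,1/3)$ with $\|\mathcal N\|/4<1-a$, and put $\bar z=2\|TC_0T\|$. The hypothesis on $Z$ is $\|Z(t)\|\le\bar z(N/t)^a$. Summing (32) and using $\|H\|^2\le\|Z\|/4$ gives

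$$
t\|Z(t)\|\le\frac{N\bar z}2+\frac{\|\mathcal N\|/4+c\varepsilon_0}{1-a}\,\bar z\,(N^at^{1-a}-N)+ct^{2/3}.
$$

For small $\varepsilon_0$, the first two terms are at most a fixed fraction less than one of $\bar zN^at^{1-a}$. The last term is at most $cN^{-1/3}N^at^{1-a}$. The bound on $Z$ is therefore preserved for large $N$.

It also gives $\sum_{s<t}\|H(s)\|/s\le c$. By (34) and Gronwall's inequality,

$$
\|\Gamma(t)\|\le c\,(\|\Gamma(N)\|+N^{-1/3})\le\varepsilon_0 .
$$

This closes the induction. Thus $Z\to0$, and (31) gives $\hat L\to0$. ∎

The bias in Theorem 3 b) disappears as the noise tends to zero. The last result shows that this requires persistent excitation.

**Theorem 4.** Let Assumption 1 hold, let $(A_m,B_m)$ be controllable, and let $p=m=\operatorname{rank}B_m$. Let $r$ be a bounded deterministic reference such that $\xi_m=(x_m,r)$ satisfies

$$
\liminf_{t\to\infty}\lambda_{\min}\Big(\frac1t\sum_{s<t}\xi_m(s)\xi_m(s)^\top\Big)=0 .\tag{35}
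$$

Replace $w$ by $\sigma w$ in (1) and apply the original law. There is $\varepsilon_1>0$ such that, for every $\sigma>0$, $\Phi(N)>0$ and $x(N)$, almost surely,

$$
\limsup_{t\to\infty}\|\Delta(t)\|\ge\varepsilon_1 .
$$

*Proof.* By (35) and boundedness of $\xi_m$, there are times $t_j\to\infty$ and $(a_1,a_2)\ne0$ such that

$$
\sum_{s<t_j}|a_1^\top x_m(s)+a_2^\top r(s)|^2=o(t_j).\tag{36}
$$

If $a_2=0$, a shift by one step shows that $(A_m^\top a_1,B_m^\top a_1)$ also satisfies (36). By controllability, repeating this shift gives a pair with $a_2\ne0$. We fix such a pair.

In this proof, $c_*$ denotes deterministic constants independent of $\sigma$, $\varepsilon_1$ and the initial data. Consider the event $\limsup\|\Delta\|<\varepsilon_1$. For small $\varepsilon_1$, the state is bounded on this event, so Lemma 5 applies. Keeping $T$ for the unscaled covariance, it gives

$$
T(L-\hat L)=(I+Z)^{-1}TL+o(1),\qquad Z=TCT/(\sigma^2t).
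$$

Since $L$ is invertible, eventually $\|(I+Z)^{-1}\|\le c_*\varepsilon_1$. Thus, for large $t$,

$$
C(t)\ge\kappa\sigma^2tI,\tag{37}
$$

where $\kappa$ is independent of $\sigma$ and of the initial data, and $\kappa\to\infty$ as $\varepsilon_1\to0$. We may assume $\kappa\ge1$.

By (37) and Lemma 4, we have $\tilde B\to0$, $\nu=O(1/t)$, $\tilde\theta\phi\to0$ and $S/t\to\sigma^2\Sigma$. Lemma 2 and (13) then give

$$
\sum_{t/2\le s<t}|e(s)|^2\le c_*\sigma^4t^2\operatorname{tr}C(\lceil t/2\rceil)^{-1}+o(t)\le c_*\sigma^2t+o(t).
$$

Summing over dyadic intervals and using (8),

$$
\sum_{s<t}\big(|e(s)|^2+|x(s)-x_m(s)|^2\big)\le c_*\sigma^2t+o(t).\tag{38}
$$

Put $y=L^{-\top}a_2\ne0$. Since $u=Kx+Lr+B_s^\dagger e$, where $B_s^\dagger$ is the pseudo-inverse,

$$
y^\top u-(y^\top K-a_1^\top)x=(a_1^\top x_m+a_2^\top r)+a_1^\top(x-x_m)+y^\top B_s^\dagger e .
$$

Now $y^\top Cy=\min_g(g,y)^\top V(g,y)$. Hence (36) and (38) give $y^\top C(t_j)y\le c_*\sigma^2t_j+o(t_j)$. Together with (37), this yields $\kappa|y|^2\le c_*$, which is false for small $\varepsilon_1$. The event therefore has probability zero. ∎

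**Remark 3.** Every constant reference satisfies (35). Theorems 3 and 4 do not conflict with [1], whose results concern finitely many continuous-time samples. They show that, in discrete time, stopping data collection is an essential part of that design.

## 4 Example

Consider a scalar system with noise variance $\sigma^2$ and a white reference of unit variance, so that $\mathcal N=B_m^2/\sigma^2$. The table evaluates the limit of $B_s\hat L(t)/B_m$ given by the theorems; no simulation is involved. The first row holds with probability tending to one, for the exact data of Theorem 3. The second holds almost surely, for all $\Phi(N)>0$, by conditioning on the reference in Theorem 1.

| $\mathcal N$ | 100 | 10 | 5 | 4.1 | 3.9 | 0.01 |
|---|---|---|---|---|---|---|
| Original law | 0.990 | 0.887 | 0.724 | 0.578 | 0 | 0 |
| (4)–(6), $\alpha=1/2$, $\beta=0$ | 1 | 1 | 1 | 1 | 1 | 1 |

The transition of the original law is discontinuous: the limit drops from $1/2$ to $0$ as $\mathcal N$ crosses four. With a nonzero constant reference, Theorem 4 shows that this law keeps an error of fixed size however small $\sigma>0$ is. For the same reference, the second law converges exactly and probes only finitely often.

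## 5 Conclusion

For discrete-time systems satisfying Assumption 1, the data-driven law (4)–(6) achieves exact parameter convergence, in the sense of Problem 1, precisely when $2\alpha\le1+\beta$. The original law lies outside this region. With a white reference it has a transition at signal-to-noise ratio four, and under the hypotheses of Theorem 4 its accuracy depends on persistent excitation.

Parts b) and c) of Theorem 3 are local in the offline feedback gain, and we have not proved global convergence of the original law. Colored or degenerate noise, redundant inputs and filtered continuous-time data also remain to be treated.
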